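# A square-root law for linear classification with values missing at random: independent and Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood inference can ignore a missing-at-random (MAR) mechanism as it ignores a missing-completely-at-random (MCAR) one. For prediction the two can be far apart: a MAR mechanism may erase all the signal while the MCAR mechanism with the same pattern frequencies erases almost none. We prove that, for linear classifiers with independent or Gaussian inputs, the gap is at most a square root, whatever the dimension and the number of patterns. Masks are assumed independent of the label given the inputs.

With independent inputs of arbitrary laws, the Bayes risk of a perceptron model under MAR is at most six times the square root of its value under the matching MCAR mechanism. For any monotone link, the same holds for the mean absolute change in the Bayes probabilities. With Gaussian inputs of any covariance, a square-root law holds for the excess Bayes risk of perceptron, logistic and probit models. In balanced linear discriminant analysis, it holds for the Bhattacharyya coefficient. For independent inputs missing at rate $\eta$, the worst-case loss is of order $\eta^{1/3}$ under MAR, against $\eta^{1/2}$ under MCAR. Constant imputation attains both orders. If the inputs are also log-concave and the link is logistic, so does population logistic regression after mean imputation.

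## 1 Introduction

Rubin (1976) sorted missingness mechanisms into MCAR, MAR and missing not at random (MNAR). His classification says when a likelihood may ignore the mechanism. It does not say how much predictive information a mechanism destroys. This loss is the bias term in any risk bound for prediction with missing values, and no amount of training data reduces it.

**Estimation** Without assumptions on the inputs, MAR is essentially no restriction on the observed data, and a MAR mechanism need not reveal the variables sequentially (Gill et al., 1997). For logistic models with unknown input law, Choudhury et al. (2026) estimate the coefficients under independent MCAR masks. Kou et al. (2027) learn large-margin halfspaces from such masks and predict on complete inputs.

**Prediction** Flexible learners are consistent after imputation (Josse et al., 2024; Le Morvan et al., 2021), and Catoire et al. (2026) describe the prediction targets available under each mechanism. Ayme et al. (2022) give pattern-by-pattern rates for linear regression. These results compare a learner with the Bayes predictor on incomplete inputs, and leave open how much that predictor has lost. Ayme et al. (2023) bound the loss of zero imputation in linear regression under MCAR.

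**Classification** Reyero Lobo et al. (2024) bound the gap between the Bayes risks with and without missing values, for linear discriminant analysis (LDA) under MCAR. They show that missing values can destroy linear separability. They also show that, with independent inputs, the logistic model is misspecified on incomplete patterns, and they ask why imputation followed by logistic regression still performs well. Gaussian answers are given by Verchand and Montanari (2024) in high dimension under MCAR, and by Muller et al. (2025) for pattern-by-pattern models. We know of no dimension-free comparison of the losses that MAR and MCAR cause in classification.

**Contributions** We compare a MAR mechanism with its *MCAR twin*, which produces the same patterns with the same frequencies, independently of the data. With $N$ patterns, the MAR loss is at most of order $\sqrt{N\times\text{twin loss}}$. This is sharp in general, and $N$ can be $2^d$ (Section 2).

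Our main result removes $N$ for linear classifiers with independent inputs (Theorem 3.1). It needs no moment, margin or density assumption, and the square root is optimal. In the same setting we determine the worst-case loss at a given missing rate (Theorem 3.3). Constant imputation achieves this order and is within a factor two of the Bayes risk. For a logistic model with independent log-concave inputs, mean imputation followed by population logistic regression achieves the order too (Section 4). Section 5 proves square-root laws for Gaussian inputs and for balanced LDA, with arbitrary covariance. Proofs are in the appendix.

## 2 Preliminaries on prediction with values missing at random

**Supervised learning** Let $X\in\mathbb R^d$, $Y\in\{-1,1\}$ and $p(x)=\mathbb P(Y=1\mid X=x)$. The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing, and we observe $Z=(X_{\mathrm{obs}(M)},M)$. We write $\mathcal R(h)=\mathbb P(h(Z)\ne Y)$. The Bayes risks given $X$ and given $Z$ are $\mathcal R_{\rm comp}$ and $\mathcal R_{\rm mis}$.

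**Assumption 1 (MAR).** There are measurable functions $w_m\ge0$, with $\sum_m w_m(x_{\mathrm{obs}(m)})=1$ for all $x$, such that $\mathbb P(M=m\mid X,Y)=w_m(X_{\mathrm{obs}(m)})$.

MCAR is the case of constant $w_m$. Let $\pi_m=\mathbb P(M=m)$, and call $\eta=\max_j\mathbb P(M_j=1)$ the *missing rate*. The MCAR twin draws its mask from $\pi$, independently of $(X,Y)$. Its quantities carry a superscript $\circ$.

**The price of missing values** We define
$$\Lambda=\mathbb E\,\big|\,p(X)-\mathbb P(Y=1\mid Z)\,\big| .$$
Let $\tilde X$ be drawn from the law of $X$ given $Z$, conditionally independently of $(X,Y)$. Set $\Gamma=\mathbb E|p(X)-p(\tilde X)|$.

**Lemma 2.1.** Grant Assumption 1.

1. On $\{M=m\}$, the law of $X$ given $Z$ is its law given $X_{\mathrm{obs}(m)}$. The pair $(X,\tilde X)$ is exchangeable.
2. $\mathcal R_{\rm mis}-\mathcal R_{\rm comp}\le\Lambda\le\Gamma\le2\Lambda$.
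3. If $p$ takes values in $\{0,1\}$, then $\mathcal R_{\rm mis}\le\Lambda=\Gamma\le2\mathcal R_{\rm mis}$.

**Proposition 2.2.** Under Assumption 1, if $N$ patterns have positive probability, then $\Lambda\le\sqrt{N\Lambda^\circ/2}$.

**Example 2.3 (The factor $N$ is needed).** Let $X_0$ be uniform on $\{1,\dots,N\}$, let $X_1,\dots,X_N$ be independent uniform signs, and set $Y=X_{X_0}$. Hiding $X_{X_0}$ is MAR, because $X_0$ is observed. Then $\Lambda=\mathcal R_{\rm mis}=1/2$ and $\Lambda^\circ=\mathcal R^\circ_{\rm mis}=1/(2N)$, so Proposition 2.2 is an equality. Here the inputs are independent and the label is not linear.

Now replace $X_j$ by $X_j\mathbf 1_{X_0=j}$ for $j\ge1$. The risks are unchanged, the label is $\mathrm{sign}(\sum_{j\geq1}X_j)$, and the inputs are uncorrelated. So neither independence nor linearity alone removes $N$.

## 3 Perceptron and monotone links with independent inputs

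**Assumption 2 (Independent inputs).** $X_1,\dots,X_d$ are independent, with arbitrary laws.

**Assumption 3 (Monotone link).** $p(x)=F(\beta^\top x)$ for some $\beta\in\mathbb R^d$ and some nondecreasing $F:\mathbb R\to[0,1]$.

Assumption 3 includes the logistic and probit models, with an intercept. We call it a *perceptron model* when $F$ takes values in $\{0,1\}$.

### 3.1 The square-root law

Under Assumptions 1 and 2, $\tilde X$ is obtained by filling the missing entries from an independent copy of $X$. This is random hot-deck imputation. A *linear classifier* is the indicator $f$ of an open or closed halfspace, or a constant. Let
$$s(f)=\mathbb P\big(f(X)\neq f(\tilde X)\big)$$
be the probability that imputation changes its prediction.

**Theorem 3.1 (Square-root law).** Grant Assumptions 1 and 2.

1. Every linear classifier satisfies $s(f)\le4\sqrt{s^\circ(f)}$.
2. Under Assumption 3, $\Lambda\le6\sqrt{\Lambda^\circ}$.
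3. In a perceptron model, $\mathcal R_{\rm mis}\le6\sqrt{\mathcal R^\circ_{\rm mis}}$.

The first statement assumes nothing about the label model. With independent inputs, a stress test of a fitted linear classifier with MCAR masks therefore certifies it against every MAR mechanism with those pattern frequencies. The proof is unchanged for additive scores $\sum_j\phi_j(X_j)$, so categorical inputs are covered.

The idea is as follows. Suppose that $X$ and $\tilde X$ receive different predictions. Draw an MCAR pattern and overwrite it in both vectors with the same fresh values. Either one prediction changes, which is an MCAR event, or the fresh partial score lands in an interval of a certain length. Under MAR, the tail of this length is at most twice the tail of the difference between two fresh partial scores. Comparing the two tails produces the square.

**Example 3.2 (The square root is optimal).** Let $X_1\in\{0,2\}$ with $\mathbb P(X_1=0)=r$, let $X_2$ be an independent uniform sign, and set $Y=\mathrm{sign}(X_1+X_2)$. Hide $X_2$ exactly when $X_1=0$. Then $\mathcal R_{\rm mis}=r/2$ and $\mathcal R^\circ_{\rm mis}=r^2/2$.

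### 3.2 The worst case at a given missing rate

**Theorem 3.3.** Grant Assumptions 1–3. There are universal constants $c,C>0$ such that the following hold.

1. Under MCAR, with any dependence among the $M_j$, $\Lambda\le3\eta^{1/2}$.
2. Under MAR, $\Lambda\le C\eta^{1/3}$.
3. For each $\eta_0\in(0,1]$, there are models with standard Gaussian inputs and missing rate at most $\eta_0$ in which $\mathcal R_{\rm mis}-\mathcal R_{\rm comp}$ is at least $c\eta_0^{1/2}$ under MCAR, respectively $c\eta_0^{1/3}$ under MAR. The link may be taken perceptron or logistic.

**Remark 3.4 (Related work: noise stability).** For independent masks, the first statement is the theorem of Peres (2004), extended to product laws by Blais et al. (2010). Noise sensitivity was introduced by Benjamini et al. (1999), for noise independent of the input. The second statement is an analogue for adaptively chosen coordinates. Its proof balances a margin term against a second moment, as in Audibert and Tsybakov (2007), with Esseen's inequality in place of a margin assumption.

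**Remark 3.5 (MNAR).** No such bound holds beyond MAR, by a standard pairing. Let $Y$ be the majority of $d$ independent uniform signs, with $d$ odd. Hide $|\sum_jX_j|$ entries chosen uniformly among those equal to $Y$. The rate is at most $d^{-1/2}$. Each observation has two equally likely completions with opposite labels, so $\mathcal R_{\rm mis}=1/2$.

### 3.3 Without linearity

For general classifiers on binary inputs, MAR can still be compared with MCAR, but at an exponential cost in the rate. Let $Q=\mathbb E\,\mathrm{Var}(p(X)\mid Z)$, and let $Q_\delta$ be its value under independent MCAR masks of rate $\delta$.

**Proposition 3.6.** Let $X$ be uniform on $\{-1,1\}^d$, let $p$ be arbitrary, and let $k\ge1$ be an integer. Under Assumption 1 with $\eta\le25^{-k}$, we have $Q\le4Q_{1/k}$. The statement fails if $25^{-k}$ is replaced by $e^{-o(k)}$, whatever constant replaces $4$.

## 4 Logistic regression and imputation

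With independent inputs, constant imputation need not be Bayes optimal, but it is never far off.

**Proposition 4.1.** Grant Assumptions 1–3. Some constant imputation followed by a linear classifier has risk at most
$$\mathcal B=\min\big\{2\mathcal R_{\rm mis}(1-\mathcal R_{\rm mis}),\ \mathcal R_{\rm comp}+2\Lambda\big\}.$$
An empirical 0–1 risk minimizer over linear classifiers of $(X\odot(1-M),M)$, trained on $n$ i.i.d. incomplete examples, has expected risk at most $\mathcal B+C\sqrt{d/n}$, with $C$ universal.

The factor two comes from the argument of Cover and Hart (1967). Minimizing the 0–1 risk is not practical, so we turn to the usual pipeline. Let $\hat X$ be $X$ with each missing entry replaced by $\mathbb EX_j$. Set $\sigma(t)=1/(1+e^{-t})$, $\ell(t)=\log(1+e^{-t})$ and
$$L(\gamma)=\mathbb E\,\ell\big(Y(\gamma_0+\gamma^\top\hat X)\big).$$

**Theorem 4.2 (Mean imputation and logistic regression).** Grant Assumptions 1 and 2. Suppose that each $X_j$ has a log-concave density and that $p(x)=\sigma(\beta_0+\beta^\top x)$. If $L(\gamma)\le\inf L+\delta$ with $\delta\in(0,1]$, then
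$$\mathcal R\big(\mathrm{sign}(\gamma_0+\gamma^\top\hat X)\big)-\mathcal R_{\rm comp}\le C\big(\eta^\rho+\sqrt\delta\big),$$
where $\rho=1/2$ under MCAR, $\rho=1/3$ under MAR, and $C$ is universal.

The bound depends on neither $d$ nor $\beta$. By Theorem 3.3, no classifier has a better worst-case exponent in $\eta$. At the population level, this answers the question of Reyero Lobo et al. (2024) for such inputs: the pipeline is misspecified, yet its worst-case loss has the same order as that of the Bayes classifier.

## 5 Gaussian inputs and linear discriminant analysis

### 5.1 Gaussian inputs with arbitrary covariance

**Theorem 5.1.** Grant Assumption 1, and let $X$ be Gaussian with any mean and covariance. Suppose that $2p(x)-1=g(\beta_0+\beta^\top x)$, where $g$ is odd, nondecreasing and concave on $(0,\infty)$. Then, for a universal constant $C$,
$$\mathcal R_{\rm mis}-\mathcal R_{\rm comp}\le C\sqrt{\mathcal R^\circ_{\rm mis}-\mathcal R_{\rm comp}} .$$
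The exponent $1/2$ cannot be increased.

The perceptron, logistic and probit links all qualify. No condition number appears, and the law concerns the excess risk itself.

### 5.2 Linear discriminant analysis

**Assumption 4 (Balanced LDA or naive Bayes).** $\mathbb P(Y=1)=1/2$, and one of the following holds:

- $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma)$ with $\Sigma$ positive definite;
- the inputs are independent given $Y$.

Let $B=\int\sqrt{dP_1\,dP_{-1}}$ be the Bhattacharyya coefficient of the laws $P_y$ of $Z$ given $Y=y$. Then $B^2/4\le\mathcal R_{\rm mis}\le B/2$ (Kailath, 1967).

**Theorem 5.2.** Under Assumptions 1 and 4, $B\le\sqrt{B^\circ}$. In the LDA case, with $u=\mu_1-\mu_{-1}$, this gives
$$\mathcal R_{\rm mis}\le\frac12\Big(\sum_m\pi_m\,e^{-\Delta_m^2/8}\Big)^{1/2},\qquad \Delta_m^2=u_{\mathrm{obs}(m)}^\top\big(\Sigma_{\mathrm{obs}(m)}\big)^{-1}u_{\mathrm{obs}(m)} .$$

Consider the regime of Reyero Lobo et al. (2024), where $|u_j|=\mu$ for all $j$ and $\pi$ is a product of Bernoulli$(\eta)$ laws. With $\mathrm{SNR}^2=\mu^2/\lambda_{\max}(\Sigma)$, we have $\Delta_m^2\ge\mathrm{SNR}^2|\mathrm{obs}(m)|$. Hence
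$$\mathcal R_{\rm mis}\le\tfrac12\big(\eta+(1-\eta)e^{-\mathrm{SNR}^2/8}\big)^{d/2}.$$
Their exponential decay in $d$ thus extends to every MAR mechanism with these frequencies, with half their exponent. This holds even though the classes are no longer Gaussian within a pattern.

## 6 Conclusion

For linear classifiers with independent or Gaussian inputs, MAR costs at most the square root of what MCAR costs, in the senses made precise above. Example 2.3 shows that some assumption on the inputs is necessary.

Several questions remain. For noisy links with non-Gaussian independent inputs, our law concerns $\Lambda$, which bounds the excess risk; we do not know whether the excess risk obeys the law too. Masks that depend on the label given the inputs are not covered. Finally, Theorem 4.2 is a population statement, and we give no sample-size bound for reaching a given $\delta$.

## References

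- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*
- Ayme, A., Boyer, C., Dieuleveut, A. and Scornet, E. (2022). Near-optimal rate of consistency for linear models with missing values. *ICML.*
- Ayme, A., Boyer, C., Dieuleveut, A. and Scornet, E. (2023). Naive imputation implicitly regularizes high-dimensional linear models. *ICML.*
- Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS.*
- Blais, E., O'Donnell, R. and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning.*
- Catoire, P., Genuer, R. and Proust-Lima, C. (2026). Prediction with missing data: target probabilities and missingness mechanisms. arXiv:2603.17599.
- Choudhury, J. R., Verchand, K., Samworth, R. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
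- Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory.*
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.
- Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete.*
- Gill, R., van der Laan, M. and Robins, J. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *Proc. First Seattle Symp. Biostatistics.*
- Josse, J., Chen, J., Prost, N., Varoquaux, G. and Scornet, E. (2024). On the consistency of supervised learning with missing values. *Statistical Papers.*
- Kailath, T. (1967). The divergence and Bhattacharyya distance measures in signal selection. *IEEE Trans. Commun. Technol.*
- Kou, Y., Wang, Y. and Meka, R. (2027). Learning with erasures. arXiv:2612.39885.
- Le Morvan, M., Josse, J., Scornet, E. and Varoquaux, G. (2021). What's a good imputation to predict with missing values? *NeurIPS.*
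- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms.*
- Muller, C., Scornet, E. and Josse, J. (2025). When pattern-by-pattern works. arXiv:2507.13024.
- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.
- Reyero Lobo, A., Ayme, A., Boyer, C. and Scornet, E. (2024). A primer on linear classification with missing data. arXiv:2405.09196.
- Rubin, D. (1976). Inference and missing data. *Biometrika.*
- Verchand, K. and Montanari, A. (2024). High-dimensional logistic regression with missing data: imputation, regularization, and universality. Preprint.

---

**Notations.** $G$ is a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. The positive and negative parts of $g$ are $g_+$ and $g_-$. We assume $\eta>0$, the case $\eta=0$ being immediate.

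## A Proofs of Section 2

**Proof of Lemma 2.1.** On $\{M=m\}$, the joint law is the law of $(X,Y)$ weighted by a function of $X_{\mathrm{obs}(m)}$. This weight does not change conditional laws given $X_{\mathrm{obs}(m)}$. Given $Z$, the vectors $X$ and $\tilde X$ are i.i.d., so they are exchangeable.

Let $q=\mathbb P(Y=1\mid Z)=\mathbb E[p(X)\mid Z]$. The Bayes risks are $\mathbb E\min(p,1-p)$ and $\mathbb E\min(q,1-q)$, and $t\mapsto\min(t,1-t)$ is 1-Lipschitz. This gives the first inequality of statement 2. Jensen's inequality gives $\Lambda\le\Gamma$, and the triangle inequality gives $\Gamma\le2\Lambda$.

If $p\in\{0,1\}$, then $\Lambda=\Gamma=2\mathbb E[q(1-q)]$, which gives statement 3. ∎

**Proof of Proposition 2.2.** Let $e_m=|p(X)-\mathbb E[p(X)\mid X_{\mathrm{obs}(m)}]|$. Then $\Lambda=\sum_m\mathbb E[w_me_m]$ and $\Lambda^\circ=\sum_m\pi_m\mathbb Ee_m$. We have $w_m\le1$ and $\mathbb E[e_m\mid X_{\mathrm{obs}(m)}]\le1/2$. So
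$$\mathbb E[w_me_m]\le\min(\mathbb Ee_m,\pi_m/2)\le\sqrt{\pi_m\mathbb Ee_m/2}.$$
Conclude by Cauchy–Schwarz. ∎

## B (Independent inputs) Proofs of Section 3

Let $X'$ be an independent copy of $X$. By Lemma 2.1, we may take $\tilde X_j=X'_j$ for $j\in\mathrm{mis}(M)$ and $\tilde X_j=X_j$ otherwise.

Write a nonconstant linear classifier as $f(x)=\mathbf 1\{\beta^\top x\in I\}$, with $I=(\tau,\infty)$ or $[\tau,\infty)$. Put
$$\xi_j=\beta_j(X_j-X_j'),\qquad D=\beta^\top(X-\tilde X)=\sum_{j\in\mathrm{mis}(M)}\xi_j,\qquad H(t)=\mathbb P(|D|>t).$$
Lemma 2.1 gives the following fact.

> (★) Given $M=m$, the variables $(\xi_j)_{j\in\mathrm{mis}(m)}$ are independent and symmetric, with their unconditional laws.

Under Assumption 3, each $f_u=\mathbf 1\{p>u\}$ is a linear classifier, and
$$\Gamma=\int_0^1s(f_u)\,du.\tag{1}$$

### B.1 Proof of Theorem 3.1

Let $E=\{f(X)\ne f(\tilde X)\}$ and $s=\mathbb P(E)$. Draw $M^\circ\sim\pi$ and two copies $U^1,U^2$ of $X$, independent of each other and of everything else. Let $\mathcal G$ be the $\sigma$-field they generate. For a vector $x$, let $x^{(i)}$ be $x$ with its entries in $\mathrm{mis}(M^\circ)$ replaced by those of $U^i$.

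*Step 1: overwriting both vectors.* Each of $X$ and $\tilde X$ has the input law and is independent of $\mathcal G$. Hence each of the four events
$$\{f(X)\ne f(X^{(i)})\},\qquad\{f(\tilde X)\ne f(\tilde X^{(i)})\},\qquad i=1,2,$$
has probability $s^\circ(f)$. Define
$$A=\sum_{j\in\mathrm{obs}(M^\circ)}\beta_jX_j,\qquad\tilde A=\sum_{j\in\mathrm{obs}(M^\circ)}\beta_j\tilde X_j,\qquad W_i=\sum_{j\in\mathrm{mis}(M^\circ)}\beta_jU^i_j .$$

Suppose that $E$ occurs and none of the four events does. Then, for $i=1$ and for $i=2$, exactly one of $A+W_i$ and $\tilde A+W_i$ lies in $I$. The set of $w$ for which exactly one of $A+w$ and $\tilde A+w$ lies in $I$ is a half-open interval of length $|A-\tilde A|$. It contains both $W_1$ and $W_2$, so $T=W_1-W_2$ satisfies $|T|<|A-\tilde A|$. Therefore
$$\mathbb P\big(E,\ |A-\tilde A|\le|T|\big)\le4s^\circ(f).\tag{2}$$

*Step 2: comparing the two lengths.* By (★) and $M^\circ\sim\pi$, the variable $T$ has the law of $D$.

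The difference $A-\tilde A$ is the sum of the $\xi_j$ over $\mathrm{mis}(M)\cap\mathrm{obs}(M^\circ)$. Given $M$ and $\mathcal G$, we obtain $D$ by adding to it an independent symmetric variable. With conditional probability at least $1/2$, this addition does not decrease the absolute value. Since $D$ is independent of $\mathcal G$ and $T$ is $\mathcal G$-measurable,
$$\mathbb P\big(|A-\tilde A|>|T|\ \big|\ \mathcal G\big)\le2H(|T|).$$
The event $E$ is also independent of $\mathcal G$. So the left side of (2) is at least $\mathbb E\big(s-2H(|T|)\big)_+$.

*Step 3: a quantile bound.* For $u\in(0,1)$, let $t_u=\inf\{t\ge0:H(t)\le u\}$. Then $H(t_u)\le u$ by right-continuity, and $\mathbb P(|T|\ge t_u)\ge u$. Thus $\mathbb P(H(|T|)\le u)\ge u$, and
$$\mathbb E\big(s-2H(|T|)\big)_+=2\int_0^{s/2}\mathbb P\big(H(|T|)\le u\big)\,du\ge\frac{s^2}4 .$$
With (2), this gives $s^2\le16s^\circ(f)$, which is statement 1.

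By (1) and Jensen's inequality, $\Gamma\le4\sqrt{\Gamma^\circ}$. Lemma 2.1 gives statements 2 and 3, since $4\sqrt2<6$. ∎

### B.2 Proof of Theorem 3.3

By (1) and Lemma 2.1, the upper bounds follow from the same bounds on $s(f)$. We use the elementary inequality
$$1-(1-1/k)^n\ge(1-e^{-1})\min(1,n/k),\qquad n\in\mathbb N.\tag{3}$$

*MCAR.* Let $f=\sum_Jf_J$ be the Hoeffding decomposition of $f$. Then
$$s(f)=2\sum_J\mathbb P\big(J\cap\mathrm{mis}(M)\ne\emptyset\big)\|f_J\|_2^2\le2\sum_J\min(1,\eta|J|)\|f_J\|_2^2 .$$
Let $k=\lfloor1/\eta\rfloor$, and let $s_k$ be the value of $s(f)$ for independent masks of rate $1/k$. By (3), $s(f)\le s_k/(1-e^{-1})$.

We recall Peres's proof that $s_k\le k^{-1/2}$. Assign the coordinates independently and uniformly to $k$ groups. Let a uniform $z\in\{-1,1\}^k$ decide, for each group, whether it is read from $X$ or from $X'$. Flipping a uniformly chosen $z_i$ resamples each coordinate independently with probability $1/k$.

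Given the groups, $X$ and $X'$, the value $2f-1$ is a threshold function $h(z)$. It is monotone in each $z_i$, so the flip changes it with probability $k^{-1}\sum_i|\mathbb E[h(z)z_i]|\le k^{-1/2}$. As $k\ge1/(2\eta)$, we get $s(f)\le3\sqrt\eta$.

*MAR.* Let $V(t)=\sum_j\mathbb E\min(\xi_j^2/t^2,1)$. Esseen's (1968) inequality for sums of independent variables states that, for a universal $C_0$ and all $t>0$,
$$\sup_a\mathbb P(a\le\beta^\top X\le a+t)\le C_0V(t)^{-1/2}.$$
Given $M$, use (★), a union bound for the terms with $|\xi_j|>t$, and Chebyshev's inequality for the truncated sum. This gives
$$H(t)\le\sum_j\mathbb P(M_j=1)\,\mathbb E\min(\xi_j^2/t^2,1)\le\eta V(t).$$
If $f(X)\ne f(\tilde X)$ and $|D|\le t$, then $|\beta^\top X-\tau|\le t$. Hence
$$s(f)\le2C_0V(t)^{-1/2}+\eta V(t).$$

The function $V$ is continuous and tends to $0$ at infinity. If $V(t)=\eta^{-2/3}$ for some $t$, then $s(f)\le(2C_0+1)\eta^{1/3}$. Otherwise $V<\eta^{-2/3}$ everywhere, and $s(f)\le\lim_{t\downarrow0}H(t)\le\eta^{1/3}$.

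*Lower bounds.* Let $X\sim\mathcal N(0,I_k)$ and $Y=\mathrm{sign}(\sum_jX_j)$. Draw an index $j^*$ uniformly and independently.

Always hiding $X_{j^*}$ is MCAR, with rate $1/k$ and Bayes risk $\arcsin(k^{-1/2})/\pi$. Take $k=\lceil1/\eta_0\rceil$.

Now hide $X_{j^*}$ only when $|\sum_{j\ne j^*}X_j|\le1$. This mechanism is MAR. The hiding event has probability $r$, where
$$2\varphi(1)(k-1)^{-1/2}\le r\le(k-1)^{-1/2}.$$
The rate is $r/k\le(k-1)^{-3/2}$, and $\mathcal R_{\rm mis}\ge\Phi(-1)\,r$. Take $k=\lceil\eta_0^{-2/3}\rceil+1$.

For the logistic link, take $p(x)=\sigma(\lambda\sum_jx_j)$ with $\lambda$ large. As $\lambda\to\infty$, this $p$ converges in $L^1$ to the perceptron one, so both Bayes risks converge. ∎

### B.3 Proof of Proposition 3.6

Write $p=p_1+p_2$, where $p_1$ is the part of Fourier degree at most $k$. Given $Z$, the missing bits are uniform. We apply in turn the Poincaré inequality, Cauchy–Schwarz, and Bonami's inequality $\|h\|_4^2\le3^{\deg h}\|h\|_2^2$ (O'Donnell, 2014):
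$$\mathbb E\,\mathrm{Var}(p_1\mid Z)\le\sum_j\mathbb E\big[M_j(\partial_jp_1)^2\big]\le\sqrt\eta\,3^{k-1}\sum_{|J|\le k}|J|\,\hat p(J)^2 .$$
Since $k3^{k-1}\le5^k$, we have $\sqrt\eta\,3^{k-1}\le1/k$. Hence, by (3),
$$Q\le2\,\mathbb E\,\mathrm{Var}(p_1\mid Z)+2\|p_2\|_2^2\le2\sum_J\min(1,|J|/k)\,\hat p(J)^2\le4Q_{1/k}.$$

For sharpness, take the first model of Example 2.3 with $N=2^l$ and $X_0$ coded on $l$ bits. Then $\eta=2^{-l}$, $Q=1/4$ and $Q_{1/k}\le(l+1)/(4k)$. A rate $e^{-o(k)}$ allows $l=o(k)$, and then $Q_{1/k}\to0$. ∎

## C (Imputation) Proofs of Section 4

### C.1 Proof of Proposition 4.1

Let $U$ be uniform on $[0,1]$ and independent of everything else. Predict $1$ when $p(\tilde X)>U$. Given $Z$, this prediction is independent of $Y$ and has the same law. Its risk is therefore $2\mathbb E[r(1-r)]$, where $r=\min(q,1-q)$. By Jensen's inequality, this is at most $2\mathcal R_{\rm mis}(1-\mathcal R_{\rm mis})$.

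Next, predict $1$ when $p(\tilde X)>1/2$. Let $E$ be the event that this prediction differs from the one made on $X$. By exchangeability, the risk exceeds $\mathcal R_{\rm comp}$ by
$$\mathbb E\big[|2p(X)-1|\mathbf 1_E\big]=\mathbb E\big[|p(X)-p(\tilde X)|\mathbf 1_E\big]\le\Gamma\le2\Lambda .$$

In both cases some fixed value of $(X',U)$ does at least as well as the average. With that value, the rule is a linear classifier applied after imputation by the constant $X'$.

Such a rule is linear in $(X\odot(1-M),M)$, and this class has VC dimension at most $2d+1$. For a class of VC dimension $V$, the expected uniform deviation of empirical risks is at most $C\sqrt{V/n}$ (Devroye and Lugosi, 2001). This gives the last claim. ∎

### C.2 Proof of Theorem 4.2

Put $S=\beta_0+\beta^\top X$, $\hat S=\beta_0+\beta^\top\hat X$, $D=S-\hat S$ and $b^2=\mathrm{Var}\,S$. By Lemma 2.1, $\mathbb E[D^2\mid M]=b^2v(M)$, where
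$$v(m)=b^{-2}\sum_{j\in\mathrm{mis}(m)}\beta_j^2\,\mathrm{Var}X_j,\qquad\mathbb Ev(M)\le\eta .$$
A sum of independent log-concave variables is log-concave. A log-concave variable with standard deviation $b$ has density at most $1/b$ (Lovász and Vempala, 2007). If $b=0$, then $D=0$, and the first case below applies with $\omega=0$.

Let $\psi(a)=\log(1+e^a)$ and $k(a,a')=\psi(a')-\psi(a)-\psi'(a)(a'-a)$. This is the Kullback–Leibler divergence between Bernoulli laws of means $\sigma(a)$ and $\sigma(a')$. Since $0\le\psi'\le1$, $0\le\psi''\le1/4$ and $\int\psi''=1$,
$$k(a,a')\le\min\Big\{\frac{(a-a')^2}8,\ |a-a'|\Big\},\qquad\int k(a,a-t)\,da=\frac{t^2}2 .$$

*Step 1: from logistic risk to classification risk.* Define
$$K(\gamma)=L(\gamma)-\mathbb E\ell(YS)=\mathbb E\,k(S,\gamma_0+\gamma^\top\hat X).$$
Let $\mathcal E(\gamma)$ be the excess risk in the theorem. It is the expectation of $|2p(X)-1|$ on the event that the prediction differs from $\mathrm{sign}(S)$. On that event, Pinsker's inequality gives $(2p(X)-1)^2\le2k(S,\gamma_0+\gamma^\top\hat X)$.

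For $0<t\le1/2$, we have $\mathbb P(|2p(X)-1|\le t)\le5t/b$. Splitting at level $t$ gives
$$\mathcal E(\gamma)\le t\min(1,5t/b)+2K(\gamma)/t.\tag{4}$$

*Step 2: the effect of imputation.* Let $\lambda\in(0,1]$ and $c=\lambda b$. Under MAR,
$$\mathbb Ek(\lambda S,\lambda\hat S)\le c^2\eta/8.\tag{5}$$

Under MCAR, condition on $M$ and on the missing values, which fixes $D$. If $v(M)\le1/2$, then $\lambda S$ has conditional density at most $\sqrt2/c$. On the complementary event,
$$\lambda\,\mathbb E\big[|D|\mathbf 1_{v(M)>1/2}\big]\le c\,\mathbb E\big[\sqrt{v(M)}\,\mathbf 1_{v(M)>1/2}\big]\le\sqrt2\,c\eta .$$
It follows that, under MCAR,
$$\mathbb Ek(\lambda S,\lambda\hat S)\le3c\eta,\qquad\mathbb E\big[2e^{-\lambda|S|}\lambda|D|\big]\le4\sqrt{2\eta}+2\sqrt2\,c\eta.\tag{6}$$

*Step 3: the case $\omega:=b\eta^\rho\le1$.* Take $\lambda=1$. By (5) or (6), $\inf K\le3\omega\eta^\rho$. Apply (4) with $t=\max(\omega,\sqrt\delta)/2$. This gives $\mathcal E(\gamma)\le14\eta^\rho+5\sqrt\delta$.

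*Step 4: the case $\omega>1$.* Take $\lambda=1/\omega$, so that $c=\eta^{-\rho}$. We have
$$\ell(Y\lambda\hat S)\le\ell(Y\lambda S)+|\ell'(Y\lambda S)|\,\lambda|D|+k(\lambda S,\lambda\hat S).$$
We bound the expectations of the three terms.

- Given $(X,M)$, the first has mean at most $e^{-\lambda|S|}+\lambda|S|e^{-|S|}$. Its expectation is thus at most $(2/\lambda+2\lambda)/b\le4\eta^\rho$.
- Given $(X,M)$, the second has mean at most $2e^{-\lambda|S|}\lambda|D|$. Under MCAR its expectation is at most $9\eta^{1/2}$, by (6). Under MAR, Cauchy–Schwarz bounds it by $2c^{-1/2}\cdot c\sqrt\eta=2\eta^{1/3}$.
- The third has expectation at most $3\eta^\rho$, by (5) or (6).

So $\inf K\le\inf L\le16\eta^\rho$. Since $1/b<\eta^\rho$, inequality (4) with $t=1/2$ gives $\mathcal E(\gamma)\le66\eta^\rho+4\delta$. ∎

## D (Gaussian inputs and LDA) Proofs of Section 5

### D.1 Proof of Theorem 5.1

Let $S=\beta_0+\beta^\top X$. The claim is trivial if $S$ is constant. Otherwise, rescale $g$ and use its oddness to assume $S\sim\mathcal N(\theta,1)$ with $\theta\ge0$.

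The variance $v(m)=\mathrm{Var}(S\mid X_{\mathrm{obs}(m)})\in[0,1]$ is not random. By Lemma 2.1, $S\mid Z\sim\mathcal N(A,v(M))$ for some function $A$ of $Z$. Define
$$\kappa(a,v)=\min\big\{\mathbb Eg_+(a+\sqrt vG),\ \mathbb Eg_-(a+\sqrt vG)\big\}\le\tfrac12 .$$
Then
$$e:=\mathcal R_{\rm mis}-\mathcal R_{\rm comp}=\tfrac12\big(\mathbb E|g(S)|-\mathbb E|\mathbb E[g(S)\mid Z]|\big)=\mathbb E\,\kappa(A,v(M)).$$
For the twin, $e^\circ=\mathbb E\,r(v(M))$, where $r(v)=\mathbb E\kappa(A_v,v)$ and $A_v\sim\mathcal N(\theta,1-v)$. Realize $A_v$ and $S$ as values of one Brownian motion at times $1-v$ and $1$. Jensen's inequality then shows that $r$ is nondecreasing.

We claim that, for a universal $C_1$ and every $v\in[0,1]$,
$$\mathbb E\big[\kappa(A,v(M))\mathbf 1_{v(M)\le v}\big]\le C_1r(v).\tag{7}$$
This is clear for $v=0$. For $v>0$, put $t=\min(\sqrt v,1/\theta)$ and $J=\varphi(\theta)\,t\,g(t)$.

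*Lower bound on $r(v)$.* For $a\ge0$, the minimum defining $\kappa$ is attained by $g_-$. So $r(v)\ge\mathbb E[g_-(S)\mathbf 1_{A_v\ge0}]$. Given $S=s$, the law of $A_v$ is $\mathcal N(\theta v+(1-v)s,\ v(1-v))$. For $s\in[-\sqrt v,0]$, it gives mass at least $\Phi(-1)$ to $[0,\infty)$. By concavity, $g(t/2)\ge g(t)/2$. Therefore
$$r(v)\ge\Phi(-1)\int_{t/2}^tg(y)\varphi(y+\theta)\,dy\ge\tfrac14\Phi(-1)e^{-3/2}J .$$

*Upper bound when $t=1/\theta$.* Concavity gives $g(y)\le g(t)\max(1,\theta y)$ for $y>0$. The left side of (7) is thus at most
$$\mathbb Eg_-(S)\le\varphi(\theta)g(t)\int_0^\infty\max(1,\theta y)e^{-\theta y}\,dy\le2J .$$

*Upper bound when $t=\sqrt v$.* Let $W=a+\sqrt{v'}G$, with $a\le0$ and $0<v'\le v$. The Gaussian tail is log-concave, so $W$ given $W>0$ is stochastically smaller than $t|G|$. With the concavity of $g$, this yields
$$\mathbb Eg_+(W)\le g(t)\,\mathbb P(W>0),\qquad\mathbb P(W>0)\le\tfrac32\,\mathbb P(0<W\le t).$$
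The case $a\ge0$ is symmetric. So $\kappa(a,v')\le\frac32g(t)\,\mathbb P(|W|\le t)$ for all $a$. Since $\theta t\le1$, the left side of (7) is at most
$$\tfrac32\,g(t)\,\mathbb P(|S|\le t)\le3\exp(1)\,J .$$
This proves (7).

*Conclusion.* Let $v$ be the smallest point of the finite support of $v(M)$ such that $\mathbb P(v(M)>v)\le e$. Then $\mathbb P(v(M)\ge v)\ge e$. By (7), $e\le e/2+C_1r(v)$. Hence
$$e^\circ\ge\mathbb P(v(M)\ge v)\,r(v)\ge e^2/(2C_1).$$

For optimality, the MAR example of Appendix B.2 has $\mathcal R_{\rm comp}=0$ and $\mathcal R_{\rm mis}$ of order $k^{-1/2}$. Its twin has risk $r\arcsin(k^{-1/2})/\pi$, with $r$ as defined there, and this is of order $k^{-1}$. ∎

### D.2 Proof of Theorem 5.2

Let $f_{y,m}$ be the density of $X_{\mathrm{obs}(m)}$ given $Y=y$, and let $B_m=\int\sqrt{f_{1,m}f_{-1,m}}$. Then $B^\circ=\sum_m\pi_mB_m$.

There is a single probability law $P_0$ on $\mathbb R^d$ whose marginal densities $f_{0,m}$ satisfy
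$$\sqrt{f_{1,m}f_{-1,m}}=B_mf_{0,m}\qquad\text{for all }m .$$

- For LDA, take $P_0=\mathcal N((\mu_1+\mu_{-1})/2,\Sigma)$. Completing the square gives the identity, with $B_m=e^{-\Delta_m^2/8}$.
- For naive Bayes, take the product of the normalized geometric means of the one-dimensional class densities. Use any law for a coordinate whose two class laws are mutually singular.

Put $\pi^0_m=\int w_mf_{0,m}$. These numbers sum to $1$, because $\sum_mw_m=1$ everywhere. Moreover,
$$B_m\pi_m^0=\int w_m\sqrt{f_{1,m}f_{-1,m}}\le\int w_m\,\frac{f_{1,m}+f_{-1,m}}2=\pi_m .$$
By Cauchy–Schwarz,
$$B=\sum_mB_m\pi^0_m\le\sum_m\sqrt{\pi_m^0}\,\sqrt{B_m\pi_m}\le\sqrt{B^\circ}.\qquad∎$$
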